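# Recovering Sparse Loadings in Factor Models: a short proof and a correction for the $\ell_1$-rotation criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freyaldenhoven (2023) estimates a sparse loading vector by a local minimum of the $\ell_1$-norm across rotations of an initial estimate. We give a short proof, resting on one elementary inequality, that such a local minimum exists near the true vector whenever the identification margin is positive and its square exceeds a fixed multiple of the sparsity and estimation errors. This yields his theorem for exact sparsity in full. His theorem for approximate sparsity asks only for a margin of $c_{min}n^{3/4}$ with some $c_{min}>0$, and we show by example that it is false in that form. We prove its conclusion, with probability as close to one as desired, when $c_{min}$ is large enough relative to the errors. The entrywise part uses a boundedness condition that his proof also uses. Our condition on the margin is optimal up to numerical constants.

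**Contents**

- A. Introduction
- B. Setup and Geometric Intuition
- C. Results
- D. Further Discussion of Assumption 2
- E. Mathematical Appendix

## A Introduction

Suppose a factor affects only some of $n$ outcomes, and we hold an estimate of the space spanned by the loading vectors. Freyaldenhoven (2023), henceforth F23, proposes to recover the loadings of that factor by minimizing the $\ell_1$-norm over vectors of fixed length in the estimated space. Two theorems support this proposal.[^1] Both require a positive *margin*: in every direction orthogonal to the true loading vector, the mass outside its active set must exceed a signed sum inside that set.

- Theorem 2 of F23 assumes exact sparsity and no estimation error. It states that the true loading vector is a local minimum.
- Theorem 3 of F23, the main result, allows inactive loadings of total size $O(\sqrt n)$ and estimation errors of size $O_p(n^{-1/2})$. It states that a margin above $c_{min}n^{3/4}$, for some $c_{min}>0$, gives a local minimum with entrywise error $O_p(n^{-1/4})$ and mean squared error $O_p(n^{-1/2})$.

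The proof of the main result in F23 takes five lemmata. It absorbs the estimation error into a perturbed loading matrix and verifies the assumptions again for that matrix, which requires tracking orthogonal complements and sign changes. We instead compare values of the objective function. Estimation error then costs one triangle inequality, and both the exact and the approximate case follow from a single lemma. We need no lower bound on the number or the size of the active loadings.

Our statement differs from the original in one necessary respect. **We do not prove Theorem 3 of F23 for arbitrary $c_{min}>0$, because that statement is false** (Proposition 1). We prove it with probability at least $1-\alpha$ once $c_{min}$ exceeds a threshold that depends on $\alpha$ and the error bounds. We prove it with probability tending to one if the margin divided by $n^{3/4}$ diverges, however slowly, and in that case we obtain faster rates (Theorem 2).

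## B Setup and Geometric Intuition

For $x\in\mathbb R^n$ we use the averaged norms
$$|x|_1=\frac1n\sum_{i=1}^n|x_i|,\qquad |x|_2=\Big(\frac1n\sum_{i=1}^n x_i^2\Big)^{1/2},$$
which satisfy $|x|_1\le|x|_2$. Double bars denote the usual norms. The vector $x^{\mathcal A}$ is $x$ with its entries outside $\mathcal A$ set to zero.

The true loading matrix $\Lambda^*$ is a nonrandom $n\times r$ matrix of rank $r\geq 2$, with $|\lambda^*_{\bullet l}|_2=1$ for each column. Let $W$ be its column space. Fix a factor $k$, write $\lambda=\lambda^*_{\bullet k}$, and let $\mathcal A=\mathcal A_k$ be its active set, on which $\lambda_i\neq0$. The initial estimate satisfies
$$\Lambda^0=\Lambda^*H+E,\qquad H\text{ nonsingular},\qquad \Lambda^{0\prime}\Lambda^0/n=I .$$
The $\ell_1$-rotation criterion for one column is
$$\min_{R\in\mathbb R^r}\ |\Lambda^0R|_1\qquad\text{subject to } R'R=1. \tag{1}$$

Following F23, define
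$$V_k=\{v\in W:\ v\perp\lambda,\ |v|_2=1\},\qquad \beta^k(v)=\Big|\sum_{i\in\mathcal A}\operatorname{sgn}(\lambda_i)\,v_i\Big| .$$
F23 writes $\beta^k$ with indicators of $\lambda_iv_i\ge0$ and $\lambda_iv_i<0$, which gives the same quantity. The margin per outcome, the departure from exact sparsity, and the estimation error are
$$\gamma=\min_{v\in V_k}\frac{\|v^{\mathcal A^c}\|_1-\beta^k(v)}{n},\qquad \tau=|\lambda^{\mathcal A^c}|_1,\qquad \eta=\max_{R'R=1}|ER|_2 . \tag{2}$$
The minimum is attained because $V_k$ is compact, and $\gamma\le1$ because $|v|_1\le|v|_2$. For entrywise bounds we also use
$$\kappa=\max\{\|x\|_\infty:\ x\in W,\ |x|_2=1\}.$$

To see how these quantities interact, move $\lambda$ a distance $d$ on the unit sphere of $W$. Under exact sparsity, the margin raises the $\ell_1$-norm by $\gamma d$, while the curvature of the sphere takes back at most $d^2$. Thus $\lambda$ lies in a well of radius $\gamma/2$ and depth at least $\gamma^2/4$. Inexact sparsity and estimation error reduce this depth by at most $2\tau+4\eta$. If any depth remains, the well still contains a local minimum.

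### B.1 Connection to Existing Arguments

The criterion, the margin, and the split of a rotation into $\lambda$ and an orthogonal direction all come from F23. Our Lemma 1 is a version of the calculation in Lemmas 3 and 7 there that holds on the whole sphere. The standard subgradient inequality for the absolute value replaces the local identity used in F23.

The other ingredients are also known. Gribonval and Schnass (2010) and Wu and Yu (2018) give first-order conditions for local minima in $\ell_1$ dictionary learning. Jenatton, Gribonval and Bach (2012, Proposition 1) locate a local minimum under noise by comparing the center of a ball with its boundary. Charisopoulos et al. (2021, Section 9) use the fact that linear growth of an objective survives a perturbation up to an additive tolerance. Our contribution is to combine these devices for (1), and to find the order of the margin that this problem requires.

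In related settings, Qu, Sun and Wright (2016) study (1) for a sparse vector planted in a random subspace. Liu et al. (2023) and Cui et al. (2026) study rotations of the entire loading matrix under $L^p$ and folded concave losses.

## C Results

We begin with a deterministic statement that holds for every $n$.

**Theorem 1.** *Suppose that*
$$\gamma>0\qquad\text{and}\qquad\gamma^2>8\tau+16\eta, \tag{3}$$
*and let $\Delta=(4\tau+10\eta)/\gamma$. Then (1) has a local minimum $\bar R$ for which $\bar\lambda=\Lambda^0\bar R$ satisfies*
$$|\bar\lambda-\lambda|_2\le\Delta\qquad\text{and}\qquad|\bar\lambda_i-\lambda_i|\le\kappa\Delta+\|E_{i\bullet}\|_2\quad\text{for all } i. \tag{4}$$

### C.1 Exact Sparsity

The case without errors gives Theorem 2 of F23.

**Corollary 1.** *Suppose that $\lambda$ vanishes outside $\mathcal A$, that $E=0$, and that $\|v^{\mathcal A^c}\|_1>\beta^k(v)$ for all $v\in V_k$. Then (1) has a strict local minimum $R^*$ with $\Lambda^0R^*=\lambda$.*

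### C.2 Approximate Sparsity

Now let $n\to\infty$ with $r$ fixed, and allow $\Lambda^0$, $H$ and $E$ to be random.

**Assumption 1.** $\sum_{i\notin\mathcal A}|\lambda_i|=O(\sqrt n)$.

**Assumption 2.** There is a $c_{min}>0$ such that $n\gamma>c_{min}n^{3/4}$ for all large $n$.

**Assumption 3.**

(a) The largest singular value of $E$ is $O_p(1)$.

(b) $\kappa=O(1)$, and $\|E_{i\bullet}\|_2=O_p(n^{-1/2})$ for each $i$.

Assumptions 1 and 2 are Assumptions 4(a) and 5 of F23. Assumption 6 of F23 makes the entries of $E$ of order $O_p(n^{-1/2})$, and the proof there applies this bound uniformly in $i$. The uniform bound implies both of our conditions on $E$.

Assumption 3(b) enters only the entrywise conclusion. The condition $\kappa=O(1)$ says that $\lambda$ and the vectors in $V_k$ have bounded entries, which F23 uses in the last step of its Lemma 7. It holds if the loadings are bounded and the smallest eigenvalue of $\Lambda^{*\prime}\Lambda^*/n$ stays away from zero.

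Define
$$c_n=n^{1/4}\gamma,\qquad Z_n=\sqrt n\,(8\tau+16\eta),\qquad \Omega_n=\{Z_n<c_n^2\}.$$
Assumption 2 says that $c_n>c_{min}$ for large $n$. An $O_p$ bound *on* $\Omega_n$ refers to the error multiplied by the indicator of $\Omega_n$.

**Theorem 2.** *Let Assumptions 1, 2 and 3(a) hold. For large $n$, on the event $\Omega_n$, problem (1) has a local minimum $\bar R$ for which $\bar\lambda=\Lambda^0\bar R$ satisfies*
$$\frac1n\|\bar\lambda-\lambda\|_2^2=O_p\big(c_n^{-2}n^{-1/2}\big)$$
*and, if Assumption 3(b) also holds,*
$$\bar\lambda_i=\lambda_i+O_p\big(c_n^{-1}n^{-1/4}\big)\quad\text{for each } i.$$
*Moreover:*

*(a) $P(\Omega_n)\to1$ if $c_n\to\infty$, if $Z_n=o_p(1)$, or if $Z_n\le c_{min}^2$ with probability tending to one.*

*(b) For each $\alpha>0$ there is a $c_\alpha<\infty$, depending only on $\alpha$ and the bounds in Assumptions 1 and 3(a), such that $c_{min}\ge c_\alpha$ implies $P(\Omega_n)\ge1-\alpha$ for all large $n$.*

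Since $c_n>c_{min}$, these bounds imply the rates $O_p(n^{-1/2})$ and $O_p(n^{-1/4})$ stated in F23. If the margin $n\gamma$ is proportional to $n$, they improve to $O_p(n^{-1})$ and $O_p(n^{-1/2})$.

## D Further Discussion of Assumption 2

When the margin is of exact order $n^{3/4}$, the depth of the well and the errors can be of the same order, so their constants matter. The following stylized example shows that the local minimum can then disappear.

Let $r=3$ and $k=1$, and let $n>16$ be a multiple of $8$. Put $\delta=n^{-1/4}$ and $\epsilon=2\delta^2$, both of which are below $1/2$. Let $M(t)$ be the $n\times3$ matrix with rows
$$\begin{aligned}
&(1,\ \sigma,\ \sigma') &&\text{repeated } n/8\text{ times for each }(\sigma,\sigma')\in\{-1,1\}^2,\\
&(-\sigma t,\ 1,\ \sigma\delta) &&\text{repeated } n/4\text{ times for each }\sigma\in\{-1,1\}.
\end{aligned}$$
Call its columns $m(t)$, $p$ and $q$. The true loading vectors are $m(t)$, $2p+q$ and $2p-q$, each rescaled to $|\cdot|_2=1$. The active set $\mathcal A$ of the first factor consists of the first $n/2$ rows. The other two factors are active everywhere. The initial estimate is
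$$\Lambda^0=M(\epsilon)G^{-1/2},\qquad G=M(\epsilon)'M(\epsilon)/n .$$

We consider two designs:

- **Design I** has $t=0$. Sparsity is exact, and the estimation errors are uniformly $O(n^{-1/2})$.
- **Design II** has $t=\epsilon$. There is no estimation error, and the inactive loadings are uniformly $O(n^{-1/2})$.

**Proposition 1.** *In both designs, Assumptions 1–3 hold with $c_{min}=1/3$. In addition, each active set has at least $n/2$ elements, all loadings are bounded, the active loadings are bounded away from zero, and $H$ and $H^{-1}$ are bounded. Nevertheless, every local minimum $\bar R$ of (1) satisfies*
$$\frac1n\|\Lambda^0\bar R-\lambda\|_2^2\ \ge\ \frac15 .$$

Both designs therefore meet Assumptions 4–6 of F23 and violate the conclusion of its Theorem 3. They also have $\gamma>\delta/3$ and $\tau+\eta=O(\delta^2)$, so that $\gamma^2>c(\tau+\eta)$ for some fixed $c>0$ and all large $n$. Since $\tau=0$ in the first design and $\eta=0$ in the second, neither constant in (3) can be made arbitrarily small.

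The gap in the original proof is in Lemma 7 of F23. A step of size $\bar Cn^{-1/4}/c_{min}$ is shown there to gain at least $\bar C\sqrt n$, and $\bar C$ is then taken large to dominate the losses. However, the loss from curvature (term I) is of order $\bar C^2\sqrt n/c_{min}^2$, which grows faster in $\bar C$ than this gain.

## E Mathematical Appendix

### E.1 Proofs

**Proof of Theorem 1.** Since $\gamma\le1$, condition (3) gives $\eta<1$. For $R'R=1$ we have $|\Lambda^0R|_2=1$ and $|\Lambda^0R-\Lambda^*HR|_2\le\eta$, so $|\Lambda^*HR|_2$ is within $\eta$ of one. Hence $x(R)=\Lambda^*HR/|\Lambda^*HR|_2$ is a well-defined unit vector in $W$, and
$$|x(R)-\Lambda^*HR|_2\le\eta,\qquad |x(R)-\Lambda^0R|_2\le2\eta. \tag{5}$$

The function $d(R)=|x(R)-\lambda|_2$ is continuous. It vanishes at $R^*=H^{-1}e_k/\|H^{-1}e_k\|_2$, where $e_k$ is the $k$th coordinate vector. Let $\bar R$ minimize $|\Lambda^0R|_1$ over the compact set
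$$\{R:\ R'R=1,\ d(R)\le\gamma/2\},$$
which contains $R^*$, and write $d=d(\bar R)$. By (5), the inequality $|\cdot|_1\le|\cdot|_2$, and Lemma 1 below,
$$0\ \ge\ |\Lambda^0\bar R|_1-|\Lambda^0R^*|_1\ \ge\ |x(\bar R)|_1-|\lambda|_1-4\eta\ \ge\ \frac{\gamma d}{2}-2\tau-4\eta .$$
Together with (3), this gives
$$d\le\frac{4\tau+8\eta}{\gamma}<\frac\gamma2 .$$
The added constraint is therefore slack at $\bar R$, so $\bar R$ is a local minimum of (1).

By (5) and $\gamma\le1$, we have $|\bar\lambda-\lambda|_2\le d+2\eta\le\Delta$. Finally, $\bar\lambda-\lambda=y+E\bar R$, where $y=\Lambda^*H\bar R-\lambda$ lies in $W$ and has $|y|_2\le d+\eta\le\Delta$. Thus $|y_i|\le\kappa\Delta$, which gives the second bound in (4). $\square$

**Proof of Corollary 1.** Here $\tau=0$, and $\gamma>0$ because the minimum in (2) is attained. The map $R\mapsto\Lambda^0R$ is an isometry from the feasible set of (1) onto the unit sphere of $W$. On that sphere, Lemma 1 gives $|x|_1>|\lambda|_1$ whenever $0<|x-\lambda|_2<\gamma$. $\square$

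**Proof of Theorem 2.** Assumptions 1 and 3(a) say that $\tau=O(n^{-1/2})$ and $\eta=O_p(n^{-1/2})$, so $Z_n=O_p(1)$. With $c_n>c_{min}$, this gives (a). For (b), choose $c_\alpha$ such that $P(Z_n\le c_\alpha^2)\ge1-\alpha$ for large $n$.

For large $n$ we have $\gamma>0$, and $\Omega_n$ is then the event (3). Apply Theorem 1. The rates follow from (4), because $\Delta\le Z_nc_n^{-1}n^{-1/4}$ and $n^{-1/2}\le n^{-1/2}/\gamma=c_n^{-1}n^{-1/4}$. $\square$

**Proof of Proposition 1.** *The assumptions.* Let $t\in\{0,\epsilon\}$. Direct calculation gives
$$\frac{M(t)'M(t)}{n}=\frac12\begin{bmatrix}1+t^2&0&-t\delta\\0&2&0\\-t\delta&0&1+\delta^2\end{bmatrix}\ \longrightarrow\ \operatorname{diag}\big(\tfrac12,1,\tfrac12\big). \tag{6}$$
Hence $\Lambda^*=M(t)B$, where $B$ converges to a nonsingular matrix. Take
$$H=B^{-1}G^{-1/2},\qquad E=\big(M(\epsilon)-M(t)\big)G^{-1/2}.$$
Then $H$ and $H^{-1}$ are bounded. The entries of $E$ are uniformly $O(n^{-1/2})$, and they vanish in Design II. The rows of $M(t)$ are bounded, so (6) also gives $\kappa=O(1)$.

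The entries of $m(t)$ equal $1$ on $\mathcal A$ and are $O(n^{-1/2})$ elsewhere. The entries of $2p\pm q$ have absolute values in $[1,3]$. This verifies all the listed conditions except Assumption 2.

For that assumption, we use the identity
$$\tfrac12\big(|a+z|+|a-z|\big)=\max(|a|,|z|). \tag{7}$$
By (6), the orthogonal complement of $\lambda$ in $W$ has the orthogonal basis $p$ and $\tilde q=q+\frac{t\delta}{1+t^2}m(t)$. We have $|p|_2=1$, $|\tilde q|_2\le|q|_2\le1$ and $|\tilde q|_2^2\to1/2$. Thus any $v=ap+b\tilde q\in V_k$ has $\max(|a|,|b|)\ge1/\sqrt2$ and $b=O(1)$. Its entries differ from those of $ap+bq$ by $O(\delta^3)$, uniformly.

The vector $ap+bq$ sums to zero on $\mathcal A$, so $\beta^1(ap+bq)=0$. By (7), its $\ell_1$-mass outside $\mathcal A$ is $\frac n2\max(|a|,\delta|b|)$. Therefore, for large $n$,
$$\gamma\ \ge\ \frac{\delta}{2\sqrt2}-O(\delta^3)\ >\ \frac\delta3 .$$

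*The local minima.* The local minima of (1) correspond to those of the scale-invariant function $\phi(x)=|x|_1/|x|_2$ on the column space of $M(\epsilon)$. Write $x=s\,m(\epsilon)+ap+bq$ and $z=\delta b-\epsilon s$, so that $(s,a,z)$ are linear coordinates on this space. The entries of $x$ are $s+\sigma a+\sigma'b$ on $\mathcal A$ and $a+\sigma z$ elsewhere.

Consider the open cone in which all entries on $\mathcal A$ are positive. In this cone, by (7),
$$|x|_1=\frac{s+\max(|a|,|z|)}{2},\qquad |x|_2^2=\frac{s^2+2a^2+b^2+z^2}{2}.$$
We show that no point $x$ of the cone is a local minimum.

- Suppose $(a,z)\ne(0,0)$. Consider the plane of points with coordinates $(s',ua,uz)$, where $s',u\in\mathbb R$. Near $x$, the $\ell_1$-norm is a positive linear function on this plane. Along the unit circle of the plane, it is therefore locally a positive sinusoid in the angle. Such a function is strictly concave and has no local minimum.
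- Suppose $a=z=0$. Rescale so that $s=1$, which gives $b=2\delta$. Increase $b$ while holding $s$ and $a$ fixed. The right derivative of $\log\phi$ is $\delta-2\delta/(1+4\delta^2)$, which is negative because $\delta<1/2$.

At every local minimum, $\Lambda^0\bar R$ thus has a nonpositive entry on $\mathcal A$. Since rows are repeated, it has at least $n/8$ such entries. On $\mathcal A$ we have $\lambda_i>0$ and $\lambda_i^2=2/(1+t^2)\ge8/5$. The mean squared error is therefore at least $\frac18\cdot\frac85=\frac15$. $\square$

### E.2 Auxiliary Lemma

**Lemma 1.** *Suppose $\gamma\ge0$. For any $x\in W$ with $|x|_2=1$, and with $d=|x-\lambda|_2$,*
$$|x|_1\ \ge\ |\lambda|_1+d(\gamma-d)-2\tau .$$

**Proof.** Since $\lambda'x/n=1-d^2/2$, we can write $x=\lambda+w-\frac{d^2}{2}\lambda$ with $w\in W$ and $w\perp\lambda$. As $|\lambda|_1\le|\lambda|_2=1$, the triangle inequality gives
$$|x|_1\ge|\lambda+w|_1-\frac{d^2}{2},\qquad |w|_2\ge d-\frac{d^2}{2}. \tag{8}$$
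Entry by entry,
$$|\lambda_i+w_i|\ \ge\ \begin{cases}|\lambda_i|+\operatorname{sgn}(\lambda_i)\,w_i, & i\in\mathcal A,\\ |w_i|-|\lambda_i|, & i\notin\mathcal A.\end{cases}$$
Average over $i$. Because $w$ is a nonnegative multiple of a vector in $V_k$, the definitions in (2) give
$$|\lambda+w|_1\ \ge\ |\lambda|_1-2\tau+\frac{\|w^{\mathcal A^c}\|_1-\beta^k(w)}{n}\ \ge\ |\lambda|_1-2\tau+\gamma|w|_2 .$$
With (8), this yields $|x|_1\ge|\lambda|_1-2\tau+\gamma d-(1+\gamma)d^2/2$. The claim follows from $\gamma\le1$. $\square$

[^1]: We take the assumptions, statements and numbering of F23 as they are used in its Online Appendix of May 3, 2023, and make no claim about other versions. Theorem 1 of F23 concerns the $\ell_0$-criterion and is not treated here.
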